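# THE SQUARE-ROOT THRESHOLD FOR MEMORY IN THE RANDOMIZED KACZMARZ ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified randomized Kaczmarz algorithm of He, Wang and Qin never selects the row that it has just used. In this paper, we ask whether it pays to exclude the last $s$ rows instead. We consider consistent systems with $m$ normalized rows and rank at least two, sample uniformly among the allowed rows, and compare exact asymptotic mean-square rates. First, we prove that memory $s$ is at least as fast as memory one on every such system if $s=2<m$ or $2\le s\le c\sqrt m$. In the second range we also quantify the gain. Second, for every $s$ with $C\sqrt m\le s\le m-1$, we construct a system in two unknowns on which memory $s$ is slower than independent sampling and fails to attain the Strohmer–Vershynin rate. Here $c$ and $C$ are positive absolute constants. Thus the longest memory that is safe for all such systems has order $\sqrt m$.

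**Keywords.** Mean-square convergence rate; Non-backtracking selection; Projection; Randomized Kaczmarz algorithm; Sampling without replacement.

## 1. Introduction

Let
$$Ax=b \tag{1.1}$$
be a consistent linear system, where $A\in\mathbb R^{m\times n}$ has rows $A_1,\dots,A_m$. Scaling an equation does not move its hyperplane, and we assume throughout that $\|A_i\|=1$ for all $i$. We also assume that $\operatorname{rank}A\ge2$, since otherwise one projection solves (1.1). Our notation is as follows:

- $\mathscr I=\{1,\dots,m\}$ and $W=\operatorname{span}\{A_1^\top,\dots,A_m^\top\}$.
- $\lambda_{\min}$ is the least nonzero eigenvalue of $A^\top A$, and $\|A\|$ is the spectral norm.
- $x^\dagger$ is the solution of (1.1) that lies in $W$.
- $P_i$ is the orthogonal projection onto $\{x\mid A_ix=b_i\}$.

We study the following family of algorithms.

> **Algorithm 1.1** Randomized Kaczmarz Algorithm with Memory $s$
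>
> **Input:** $A$, $b$, $s\in\{0,\dots,m-1\}$ and $\ell$
> **Output:** $x^\ell$
> **Step 0:** Choose $x^0\in W$.
> **for** $k=0,1,\dots,\ell-1$ **do**
> **Step 1:** Draw $i_k$ uniformly from $\mathscr I\setminus\{i_j\mid \max(0,k-s)\le j<k\}$.
> **Step 2:** Put $x^{k+1}=P_{i_k}x^k$.
> **endfor**

For $s=0$, this is the randomized Kaczmarz (RK) algorithm of Strohmer and Vershynin [12]. For $s=m-1$, it is the cyclic algorithm with a random order. For $s=1$, it is the modified randomized Kaczmarz (MRK) algorithm of He, Wang and Qin [5], which was also proposed by Yaniv et al. [13]. For normalized rows, the known estimates read as follows.

**Theorem 1.1.** ([12], [5]) *For $k\ge1$, the ratio $\mathbb E\|x^k-x^\dagger\|^2/\|x^0-x^\dagger\|^2$ is at most*
$$\Big(1-\frac{\lambda_{\min}}m\Big)^k\ \text{ if } s=0,\qquad \Big(1-\frac{\lambda_{\min}}{m-1}\Big)^{k-1}\Big(1-\frac{\lambda_{\min}}m\Big)\ \text{ if } s=1 .$$

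Since remembering one row helps, it is natural to ask whether remembering more rows helps further, and for how long. A comparison of upper bounds cannot answer this question. We therefore compare the exact rates
$$\rho_s=\rho_s(A)=\lim_{k\to\infty}\Bigg(\sup_{x^0\in W\setminus\{x^\dagger\}}\frac{\mathbb E\|x^k-x^\dagger\|^2}{\|x^0-x^\dagger\|^2}\Bigg)^{1/k}. \tag{1.2}$$
The limit exists and $\rho_1\le\rho_0\le1-\lambda_{\min}/m$ by Lemma 2.2. Under the standing assumptions, we prove the following.

1. For all $m\ge3$ and all $A$, we have $\rho_2\le\rho_1$ (Theorem 3.1). No fixed $s\ge3$ has this property for all $m>s$ (Example 5.2).
2. For $2\le s\le c\sqrt m$ and all $A$, we have $\rho_s\le\rho_1$, with an estimate of the gain (Theorem 3.2).
3. For $C\sqrt m\le s\le m-1$, some $A\in\mathbb R^{m\times2}$ satisfies $\rho_s>1-\lambda_{\min}/m\ge\rho_0$ (Theorem 4.1).

The closest earlier results are those of [5], the orthogonality-graph rules of Nutini et al. [10], and the selectable-set framework of [13]. They all exclude only equations that the current iterate satisfies. The same is true of the oblique method of Li et al. [7], which keeps the last two equations satisfied. For $s\ge2$, Algorithm 1.1 may exclude the equations that carry the whole residual, so these one-step arguments do not apply.

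Recht and Ré [11] proposed a matrix arithmetic-geometric mean inequality to explain the benefit of sampling without replacement. It was disproved by Lai and Lim [6] and by De Sa [4]. Liu [8] recently proved it for $m$ factors within a small multiple of $m^{-1/2}$ of the identity, a condition that excludes our projections. These works concern one sample drawn without replacement. The windows in Algorithm 1.1 overlap, so its expected product does not factor into such samples. To our knowledge, the comparison of $\rho_s$ with $\rho_0$ and $\rho_1$ for intermediate $s$ has not been studied.

We borrow two tools. The lifting to second moments in Section 2 follows Agaskar, Wang and Lu [1], who used it to compute $\rho_0$. The proof of Theorem 3.1 adapts the resolvent argument of Andrieu and Livingstone [2] for Neal's theorem [9] on the asymptotic variance of non-backtracking chains.

## 2. Preliminaries

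This section expresses $\rho_s$ as a spectral radius, written $\operatorname{spr}$.

Let $I$ be the identity on $W$, and let $Q_i$ be the orthogonal projection of $W$ onto $W\cap\ker A_i$. Then $x^{k+1}-x^\dagger=Q_{i_k}(x^k-x^\dagger)$. Let $\mathcal H$ be the space of symmetric operators on $W$ with $\langle X,Y\rangle=\operatorname{tr}XY$, and put
$$B_iX=Q_iXQ_i,\qquad T=\frac1m\sum_{i\in\mathscr I}B_i .$$
Each $B_i$ is an orthogonal projection of $\mathcal H$, so $0\preceq T\preceq\mathrm{Id}$.

Let $\Omega_s$ be the set of $s$-tuples $\sigma=(\sigma_1,\dots,\sigma_s)$ of distinct indices, with the uniform measure. We think of $\sigma$ as the list of excluded rows, with $\sigma_1$ the most recent. Let $\mathcal H_s=L^2(\Omega_s;\mathcal H)$, so that $\mathcal H_0=\mathcal H$. Elements of $\mathcal H$ are identified with constant functions. Norms of functions of random indices are always $L^2$ norms. For $J\subset\{1,\dots,s\}$, let $E_J$ denote conditional expectation given $\sigma_J=(\sigma_j)_{j\in J}$. For $s\ge1$, define
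$$(\mathcal BF)(\sigma)=B_{\sigma_1}F(\sigma),\qquad (KF)(\sigma)=\frac1{m-s}\sum_{l\notin\sigma}F(\sigma_2,\dots,\sigma_s,l).$$
We call an operator on $\mathcal H_s$ *cone-preserving* if it preserves the functions with positive semidefinite values. The operators $\mathcal B$, $K$ and $T$ are of this kind.

**Lemma 2.1.** *If $\mathcal A$ is cone-preserving, then $\operatorname{spr}\mathcal A$ is an eigenvalue of $\mathcal A$, and*
$$(\operatorname{spr}\mathcal A)^k\le|\Omega_s|\,\langle I,\mathcal A^kI\rangle,\qquad \lim_{k\to\infty}\langle I,\mathcal A^kI\rangle^{1/k}=\operatorname{spr}\mathcal A .$$

*Proof.* The first assertion is the Perron–Frobenius theorem for a linear map that preserves a closed, pointed convex cone with nonempty interior [3, Chapter 1].

Let $\|F\|_\infty$ be the largest spectral norm of a value of $F$. If $-I\preceq F\preceq I$, then $-\mathcal A^kI\preceq\mathcal A^kF\preceq\mathcal A^kI$. Hence $\|\mathcal A^k\|_\infty=\|\mathcal A^kI\|_\infty$. This number lies between $\langle I,\mathcal A^kI\rangle/\dim W$ and $|\Omega_s|\langle I,\mathcal A^kI\rangle$. Gelfand's formula gives the rest. □

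**Lemma 2.2.** *Put $a_k=\mathbb E\|Q_{i_{k-1}}\cdots Q_{i_0}\|_F^2$. Then $\rho_s=\lim a_k^{1/k}$. Moreover, $\rho_0=\|T\|$, $\rho_s=\operatorname{spr}(\mathcal BK)$ for $s\ge1$, and*
$$\frac12\le\rho_0\le1-\frac{\lambda_{\min}}m,\qquad 1-\rho_1=\frac m{m-1}(1-\rho_0). \tag{2.1}$$

*Proof.* The supremum in (1.2) lies between $a_k/\dim W$ and $a_k$, and $a_k=\mathbb E\operatorname{tr}(B_{i_{k-1}}\cdots B_{i_0}I)$. For $s=0$, this equals $\langle I,T^kI\rangle$.

For $s\ge1$, start the algorithm with a uniform list in place of the empty one. The list is then stationary, and the law of $(i_0,i_1,\dots)$ is unchanged. Given that the current list is $\sigma$, the preceding list is $(\sigma_2,\dots,\sigma_s,l)$ with $l$ uniform outside $\sigma$. By the Markov property, $((\mathcal BK)^kI)(\sigma)$ is the conditional expectation of $B_{i_{k-1}}\cdots B_{i_0}I$ given that the list after $k$ steps is $\sigma$. Thus $a_k=\langle I,(\mathcal BK)^kI\rangle$. In both cases Lemma 2.1 applies.

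We have $\rho_0\ge\langle I,TI\rangle/\langle I,I\rangle=1-1/\dim W\ge1/2$. The upper bound for $\rho_0$ comes from Theorem 1.1.

Finally, let $s=1$. The operator $\mathcal BK$ maps into the range of $\mathcal B$, where it equals the self-adjoint operator $(m\mathcal BE_\emptyset\mathcal B-\mathrm{Id})/(m-1)$. The nonzero eigenvalues of $\mathcal BE_\emptyset\mathcal B$ are those of $E_\emptyset\mathcal BE_\emptyset$, that is, those of $T$. So the largest eigenvalue of $\mathcal BK$ is $(m\rho_0-1)/(m-1)\ge0$. By Lemma 2.1, this is $\rho_1$. □

## 3. A Short Memory Never Hurts

We begin with memory two, for which every $m\ge3$ is allowed.

**Theorem 3.1.** *If $m\ge3$, then $\rho_2\le\rho_1$.*

*Proof.* On $\mathcal H_2$, define $(SF)(i,l)=F(l,i)$. For $0\le t\le t_1:=1/(m-2)$, put $D_t=E_{\{1\}}-t(\mathrm{Id}-E_{\{1\}})$, that is,
$$(D_tF)(i,l)=\frac{1+t}{m-1}\sum_{j\ne i}F(i,j)-tF(i,l).$$
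After collecting terms, all coefficients are nonnegative, so $D_t$ is cone-preserving. Since $\mathcal B$ commutes with $E_{\{1\}}$, the operator $G_t=D_t\mathcal B$ is self-adjoint, and $G_t'=-(\mathrm{Id}-E_{\{1\}})\mathcal B\preceq0$.

The function $f(t)=\operatorname{spr}(SG_t)=\operatorname{spr}(\mathcal BSD_t)$ is continuous. We have $SD_{t_1}=K$, while $SD_0$ is the backward transition operator of the last two indices of MRK. The proof of Lemma 2.2 gives $f(t_1)=\rho_2$ and $f(0)=\rho_1$.

Suppose that $\rho_2>\rho_1$. Let $t_*>0$ be the first point with $f(t_*)=\rho_2$, and let $z=1/\rho_2$. For $t<t_*$ we have $zf(t)<1$. Using $S^2=\mathrm{Id}$ and $SI=I$, we obtain
$$\Phi(t):=\sum_{k\ge0}z^k\langle I,(SG_t)^kI\rangle=\langle I,(S-zG_t)^{-1}I\rangle .$$
With $w=(S-zG_t)^{-1}I$, self-adjointness gives $\Phi'(t)=z\langle w,G_t'w\rangle\le0$. Hence $\Phi(t)\le\Phi(0)<\infty$ for $t<t_*$.

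The terms of the series are nonnegative and continuous in $t$, so it also converges at $t_*$. But Lemma 2.1 shows that each term at $t_*$ is at least $1/|\Omega_2|$. This is a contradiction. □

The preceding proof depends on the fact that the cyclic shift of a pair is an involution. Longer lists need another argument. Put
$$\theta=\max\Big\{0,\,1-\frac{2\|A\|^2}{m-1}\Big\},\qquad \Theta_s=\theta+\theta^2+\dots+\theta^{s-1}.$$

**Theorem 3.2.** *There is an absolute constant $\kappa\ge1$ such that, whenever $s\ge2$ and $\kappa s^2\le m$,*
$$1-\rho_s\ \ge\ (1-\rho_1)\Big[1+\Big(1-\frac{\kappa s^2}m\Big)\frac{\Theta_s}m\Big]. \tag{3.1}$$
*In particular, $\rho_s\le\rho_1$, and*
$$\rho_s\le1-\frac{\lambda_{\min}}{m-1}\Big[1+\Big(1-\frac{\kappa s^2}m\Big)\frac{\Theta_s}m\Big].$$

*Proof.* The last two assertions follow from (3.1) and (2.1). In this proof, $C$ denotes absolute constants that may change from line to line and do not depend on $\kappa$. By taking $\kappa$ large, we may assume that $s^2/m$ is smaller than any given absolute constant.

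By (2.1), we have $\rho_1\ge(1-2/m)\rho_0$ and $1-\rho_1\le2\rho_0$. Also $\Theta_s\le s-1$. Hence (3.1) holds if $\rho_s<(1-2s/m)\rho_0$, and we assume the opposite. Put $z=1/\rho_s$ and $U=zT$. Then
$$1\le z\le3,\qquad U\succeq T\succeq0,\qquad \|U\|^a\le2\quad(0\le a\le2s). \tag{3.2}$$

*Step 1. Splitting the eigenvector.* We use a Schur complement reduction. By Lemma 2.1, there is $F\ne0$ with $F=z\mathcal BKF$. Let $\Pi$ be the orthogonal projection of $\mathcal H_s$ onto
$$V=\{\sigma\mapsto B_{\sigma_1}w\mid w\in\mathcal H\}.$$
Write $F=u+y$, where $u=\Pi F$ and $u(\sigma)=B_{\sigma_1}v$. We take $v=0$ if $u=0$. Since $\mathcal By=y$ and $y\perp V$, we have $E_\emptyset y=0$. Also $\|u\|^2=\langle v,Tv\rangle$.

Define $M=(mT-\mathrm{Id})/(m-1)$, whose largest eigenvalue is $\rho_1$, and
$$\varphi(l)=(B_l-M)v,\qquad \chi(i,l)=B_i\varphi(l)\quad(i\ne l),\qquad \eta(l)=\frac1{m-1}\sum_{i\ne l}\chi(i,l).$$
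For each $i$,
$$\sum_{l\ne i}\chi(i,l)=B_i(\mathrm{Id}-B_i)v=0. \tag{3.3}$$
Thus the functions $\chi_j(\sigma)=\chi(\sigma_1,\sigma_j)$, $2\le j\le s$, are orthogonal to $V$.

The adjoint of $K$ is $(K^*G)(\sigma)=(m-s)^{-1}\sum_{l\notin\sigma}G(l,\sigma_1,\dots,\sigma_{s-1})$. Using (3.3), we find
$$\mathcal BKu=B_{\sigma_1}Mv+\chi_2,\qquad \mathcal BK^*u=B_{\sigma_1}Mv-\frac1{m-s}\sum_{j=2}^s\chi_j .$$
The first identity gives
$$y=z\chi_2+z(\mathrm{Id}-\Pi)\mathcal BKy. \tag{3.4}$$
Put $\Gamma=\sum_{j=2}^s\langle\chi_j,y\rangle$. The second identity gives
$$\rho_s\|u\|^2=\langle\mathcal BK^*u,F\rangle=\langle Mv,Tv\rangle-\frac\Gamma{m-s}\le\rho_1\|u\|^2-\frac\Gamma{m-s}. \tag{3.5}$$

We shall show that $\Gamma\ge(1-Cs^2/m)\gamma$, where
$$\gamma=\|\chi\|^2+\sum_{a=0}^{s-3}\langle\eta,U^a\eta\rangle .$$
All terms of $\gamma$ are nonnegative, and $\|\eta\|\le\|\chi\|\le\sqrt\gamma$. By (3.2), each eigenvalue $\mu$ of $U$ satisfies $\mu^{2a}\le2\mu^t$ for $0\le t<a\le s-2$. Summing over $t$ gives $a\|U^a\eta\|^2\le2\gamma$. Therefore
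$$\|U^a\eta\|\le2\sqrt{\gamma/(a+1)}\qquad(0\le a\le s-2). \tag{3.6}$$

*Step 2. A recursion for the conditional expectations of $y$.* For $J\subset\{1,\dots,s\}$, regard $y_J=E_Jy$ as a function of $|J|$ distinct indices, listed in the order of their positions. Thus $y_\emptyset=0$. Let $J'=\{j-1\mid j\in J,\ j\ge2\}$, and set
$$\Lambda_J=\begin{cases}U,&1\notin J,\\ zB_{\sigma_1},&1\in J,\end{cases}\qquad \xi_J=\begin{cases}\chi(\sigma_1,\sigma_2),&1\in J,\ 2\in J,\\ \eta(\sigma_2),&1\notin J,\ 2\in J,\\ 0,&2\notin J.\end{cases}$$
We claim that, for $J\ne\emptyset$,
$$y_J=z\xi_J+\Lambda_Jy_{J'}+R_J,\qquad \|R_J\|\le\frac Cm\Big(|J|\,\|\chi\|+\sum_{l=1}^s\|y_{J'\cup\{l\}}\|\Big), \tag{3.7}$$
where $y_{J'}$ is evaluated at $(\sigma_j)_{j\in J,\,j\ge2}$. To prove this, we apply $E_J$ to the three terms on the right of (3.4).

First consider $E_J\chi_2$. If $1,2\in J$, it equals $\xi_J$. If $2\in J$ and $1\notin J$, then
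$$E_J\chi_2=\eta(\sigma_2)+\frac1{m-|J|}\sum_{j\in J\setminus\{2\}}\big(\eta(\sigma_2)-\chi(\sigma_j,\sigma_2)\big).$$
If $2\notin J$, then (3.3) gives
$$E_{J\cup\{1\}}\chi_2=-\frac1{m-|J\cup\{1\}|}\sum_{j\in J\setminus\{1\}}\chi_j .$$
In all cases, $\|E_J\chi_2-\xi_J\|\le|J|\,\|\chi\|/(m-s)$.

Next consider $E_J\mathcal BKy$. Let $(\sigma_1,\dots,\sigma_{s+1})$ be uniform on $\Omega_{s+1}$, and put $\tau=(\sigma_2,\dots,\sigma_{s+1})$. Then $E_J\mathcal BKy=\mathbb E[B_{\sigma_1}y(\tau)\mid\sigma_J]$.

If $1\notin J$, we condition first on $\tau$ and use
$$\mathbb E[B_{\sigma_1}\mid\tau]=T-\frac1{m-s}\sum_{l=1}^s(B_{\tau_l}-T).$$
This yields
$$E_J\mathcal BKy=Ty_{J'}-\frac1{m-s}\sum_{l=1}^s\mathbb E\big[(B_{\tau_l}-T)y_{J'\cup\{l\}}\,\big|\,\tau_{J'}\big],$$
and we note that $\|B_i-T\|\le1$.

If $1\in J$, conditioning on $\sigma_1=i$ amounts to conditioning $\tau$ to avoid $i$. Given only $\tau_{J'}$, with $i\notin\tau_{J'}$, this event has probability $(m-s)/(m-|J'|)$. Each event $\tau_l=i$ with $l\notin J'$ has probability $1/(m-|J'|)$. Splitting $y_{J'}$ according to these events, we obtain
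$$E_J\mathcal BKy=B_{\sigma_1}\Big[y_{J'}-\frac1{m-s}\sum_{l\notin J'}\big(y_{J'\cup\{l\}}\big|_{\tau_l=\sigma_1}-y_{J'}\big)\Big].$$
The tuple $(\sigma_1,\tau_{J'})$ is uniform among tuples of distinct indices. So the $l$th summand has norm $\|y_{J'\cup\{l\}}-y_{J'}\|\le\|y_{J'\cup\{l\}}\|$.

In both cases,
$$\|zE_J\mathcal BKy-\Lambda_Jy_{J'}\|\le\frac z{m-s}\sum_{l=1}^s\|y_{J'\cup\{l\}}\|. \tag{3.8}$$

Finally, $V$ lies in the range of $E_{\{1\}}$. Applying (3.8) to the set $\{1\}$, we get
$$\|\Pi\mathcal BKy\|\le\|E_{\{1\}}\mathcal BKy\|\le\frac1{m-s}\sum_{l=1}^s\|y_{\{l\}}\|\le\frac1{m-s}\sum_{l=1}^s\|y_{J'\cup\{l\}}\|.$$
This proves (3.7).

*Step 3. A bound for all $y_J$.* For $J\ne\emptyset$, let $g(J)$ be the least distance between two distinct points of $J\cup\{0\}$. Put $g(\emptyset)=s$. Define
$$N=\max_{J\ne\emptyset}12^{-|J|}g(J)^{1/2}\|y_J\|.$$
We show that $N\le C\sqrt\gamma$.

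Fix any $J$ and write $g=g(J)$. The set $J\cup\{0\}$ has at most $2s/g$ points. So at most $4s/g$ positions lie at any given positive distance from it. For $l\notin J$, the number $g(J\cup\{l\})$ is the minimum of $g$ and the distance from $l$ to $J\cup\{0\}$. Hence
$$\sum_{l=1}^sg(J\cup\{l\})^{-1/2}\le sg^{-1/2}+\frac{4s}g\sum_{1\le d<g}d^{-1/2}\le9sg^{-1/2}.$$
Applying this to $J'$ in (3.7) gives, for $J\neq\emptyset$,
$$\|R_J\|\le C\frac sm\,12^{|J|}(N+\sqrt\gamma)\,g(J')^{-1/2}. \tag{3.9}$$

Now let $J\ne\emptyset$, $a=\min J$, and $J_t=\{j-t\mid j\in J\}$ for $0\le t<a$. Put $J^*=(J_{a-1})'$, which has $|J|-1$ elements. Iterating (3.7) $a$ times gives
$$y_J=\sum_{t=0}^{a-1}U^t(z\xi_{J_t}+R_{J_t})+zU^{a-1}B_{\sigma_a}y_{J^*}. \tag{3.10}$$
We estimate the three kinds of terms, again with $g=g(J)$.

The function $\xi_{J_t}$ can be nonzero in only two cases. If $t=a-2$, it is $\eta$, and (3.6) and $g\le a$ give $\|U^t\eta\|\le C\sqrt{\gamma/g}$. If $t=a-1$ and $a+1\in J$, it is $\chi$. In that case $g=1$, and the same bound holds for $\|U^t\chi\|$.

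Next, $g(J_t)\ge\min(g,a-t)$ and $g(J^*)\ge g$. It follows that
$$\sum_{t=0}^{a-1}g\big((J_t)'\big)^{-1/2}\le sg^{-1/2}+2\sqrt s\le3sg^{-1/2}.$$
By (3.9), the remainders in (3.10) contribute at most $C(s^2/m)12^{|J|}(N+\sqrt\gamma)g^{-1/2}$.

By (3.2), the last term of (3.10) has norm at most $6\cdot12^{|J|-1}Ng^{-1/2}$.

Taking the maximum over $J$, we conclude that
$$N\le C\sqrt\gamma+C\frac{s^2}m(N+\sqrt\gamma)+\frac N2 .$$
Since $s^2/m$ is small, $N\le C\sqrt\gamma$.

In particular, $u\ne0$. Otherwise $v=0$, so $\gamma=N=0$ and $F=y=y_{\{1,\dots,s\}}=0$.

*Step 4. The sign of $\Gamma$.* Apply (3.7) with $J=\{1,j\}$, where $2\le j\le s$. Since $B_{\sigma_1}\chi_j=\chi_j$, we obtain
$$\langle\chi_j,y\rangle=z\|\chi\|^2\mathbf 1_{\{j=2\}}+z\langle\eta,y_{\{j-1\}}\rangle+\langle\chi_j,R_{\{1,j\}}\rangle .$$
By Step 3, the last term is at most $Cs\gamma/m$ in absolute value.

For $1\le a\le s-1$, formulas (3.10) and (3.9) give
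$$y_{\{a\}}=z\mathbf 1_{\{a\ge2\}}U^{a-2}\eta+\sum_{t=1}^aU^{a-t}R_{\{t\}},\qquad \|R_{\{t\}}\|\le C\frac sm\sqrt{\frac\gamma t}.$$
By (3.6),
$$\sum_{a=1}^{s-1}\sum_{t=1}^a\big|\langle U^{a-t}\eta,R_{\{t\}}\rangle\big|\le\Big(\sum_{a=0}^{s-2}\|U^a\eta\|\Big)\Big(\sum_{t=1}^{s-1}\|R_{\{t\}}\|\Big)\le C\frac{s^2}m\gamma .$$
Summing over $j$ and using $z\ge1$, we arrive at
$$\Gamma\ge z\|\chi\|^2+z^2\sum_{a=0}^{s-3}\langle\eta,U^a\eta\rangle-C\frac{s^2}m\gamma\ge\Big(1-C\frac{s^2}m\Big)\gamma. \tag{3.11}$$

*Step 5. The size of $\gamma$.* Put $T_l=(m-1)^{-1}\sum_{i\ne l}B_i$. For $X\in\mathcal H$,
$$\langle X,B_iX\rangle\ge\|X\|^2-2\|XA_i^\top\|^2,\qquad \sum_i\|XA_i^\top\|^2\le\|A\|^2\|X\|^2 .$$
Hence $T_l\succeq\theta\,\mathrm{Id}$, and averaging over $l$ gives $U\succeq T\succeq\theta\,\mathrm{Id}$.

Since $\|\chi\|^2=m^{-1}\sum_l\langle\varphi(l),T_l\varphi(l)\rangle$ and $\eta(l)=T_l\varphi(l)$, we get $\gamma\ge\Theta_s\|\varphi\|^2$. The second moment of $\varphi$ is at least its variance, so
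$$\|\varphi\|^2\ge\langle v,(T-T^2)v\rangle\ge(1-\rho_0)\|u\|^2 .$$
Combining this with (3.5), (3.11) and $u\ne0$ yields
$$\rho_1-\rho_s\ge\Big(1-C\frac{s^2}m\Big)\Theta_s\,\frac{1-\rho_0}{m-s}.$$
By (2.1), $(1-\rho_0)/(m-s)\ge(1-\rho_1)/m$. This proves (3.1) for sufficiently large $\kappa$. □

**Remark 3.3.** By (2.1), MRK enlarges the gap $1-\rho_0$ by the factor $1+1/(m-1)$. If $s=o(\sqrt m)$ and $\|A\|^2=o(m/s)$, then $\Theta_s=(1-o(1))(s-1)$. In this case memory $s$ enlarges the gap by at least $1+(1-o(1))s/m$. The gain over RK is thus asymptotically at least $s$ times that of MRK. Example 5.1 shows that this cannot be improved in general.

## 4. A Long Memory Can Hurt

We first explain the construction informally. Take two large groups of rows in the plane, orthogonal to each other, and a few diagonal rows. The error survives while the algorithm stays in one group, and it can change groups only through a diagonal row.

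Suppose that the group changes about every $2s/3$ steps. Then, on average, most of the excluded rows belong to the other group, and these are the rows that would annihilate the error. Compared with RK, the chance of survival grows by an exponential in $s^2/m$ during each run. The change of group costs only a bounded factor.

**Theorem 4.1.** *There is an absolute constant $C_0$ such that, whenever $C_0\sqrt m\le s\le m-1$, some $A\in\mathbb R^{m\times2}$ of rank two with normalized rows satisfies*
$$\rho_s\ \ge\ e^{s/(50m)}\Big(1-\frac{\lambda_{\min}}m\Big)\ >\ \rho_0 . \tag{4.1}$$

*Proof.* The hypothesis implies $m>s\ge C_0^2$, so we may assume that $s$ and $m$ are large. Let $A$ have $p$ horizontal rows $(1,0)$, $p$ vertical rows $(0,1)$, and $q$ diagonal rows $(1,1)/\sqrt2$, where $2p+q=m$. Then $\lambda_{\min}=p$, and the middle term of (4.1) is
$$\beta=\frac12\Big(1+\frac qm\Big)e^{s/(50m)}.$$
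We have $\beta>\rho_0$ by (2.1). Since each $Q_i$ has rank one,
$$a_k=\mathbb E\prod_{t=1}^{k-1}\langle A_{i_{t-1}},A_{i_t}\rangle^2 . \tag{4.2}$$

*Case 1: $s\le2m/3$.* Choose $q\in\{\lceil m/s\rceil+1,\lceil m/s\rceil+2\}$ with the parity of $m$. Then $m/s+1\le q\le3m/s$.

Let $\mathcal R$ be the set of integers in $[2s/3,7s/10]$, so that $|\mathcal R|\ge s/60$. A *segment* consists of $L\in\mathcal R$ rows of one axis type followed by one diagonal row. We consider index sequences made of segments that are alternately horizontal and vertical, beginning with a horizontal one.

Suppose that the past has this form and that $t<L$ steps of the current segment have been made. If there is a preceding segment, it contains at least $2s/3$ rows of the other type. So at most $n_t=\max(t,s/3)$ rows of the required type are excluded. At the last step of a segment, at most one diagonal row is excluded.

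Once the list is full, the conditional probabilities of continuing the pattern are therefore at least $(p-n_t)/(m-s)$ and $(q-1)/(m-s)\ge1/s$, respectively. During the first $s$ steps the denominators are at most $m$, which costs a total factor of at most $3^s$. Each diagonal row contributes a factor of at least $1/4$ to (4.2). Put
$$w_L=\frac1{4s}\prod_{t=0}^{L-1}\frac{p-n_t}{m-s}.$$
Different sequences of segment lengths with the same total length give disjoint events. Hence
$$\sum_{k\ge1}a_k\beta^{-k}\ge3^{-s}\sum_{\nu\ge1}\Big(\sum_{L\in\mathcal R}w_L\beta^{-L-1}\Big)^\nu. \tag{4.3}$$

Let $\omega=s/(m-s)\in(0,2]$ and $h(x)=1-2\max(x,1/3)$. Then
$$\frac{2(p-n_t)}{m-s}=\big(1+\omega h(t/s)\big)\Big(1-\frac q{m-2n_t}\Big).$$
Since $m-2n_t\ge m/15$, the second factor is at least $1-45/s$. Its product over $0\le t<L$ is bounded below by a positive absolute constant.

For the first factor, $h\ge-2/5$ on $[0,7/10]$, and concavity gives $\log(1+\omega h)\ge(\omega/2)\log(1+2h)$. The function $\log(1+2h)$ is nonincreasing, and it is negative on $[2/3,7/10]$. Therefore
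$$\sum_{t=0}^{L-1}\log\big(1+\omega h(t/s)\big)\ge\frac{\omega s}2\int_0^{7/10}\log(1+2h(x))\,dx .$$
The integral equals
$$\frac34\log\frac53+\frac1{20}\log5-\frac{11}{30}>0.09 .$$
Since $\omega\ge s/m$, we obtain $2^Lw_L\ge c_1s^{-1}e^{0.045s^2/m}$ with an absolute constant $c_1>0$.

On the other hand, $L+1\le s$ and $q/m\le3/s$ give $(2\beta)^{L+1}\le e^{3+0.02s^2/m}$. Consequently,
$$\sum_{L\in\mathcal R}w_L\beta^{-L-1}\ge\frac{c_1}{30e^3}\,e^{0.025s^2/m}\ge1$$
when $C_0$ is large. The series (4.3) diverges, and so $\rho_s\ge\beta$.

*Case 2: $s>2m/3$.* Choose $q\in\{2,3\}$ with the parity of $m$, and put $d=m-s<m/3\le p$. Arrange the rows in four groups: the horizontal rows, one diagonal row, the vertical rows, and the remaining diagonal rows. Call a sweep of $m$ steps *ordered* if it uses every row once, group by group. The first sweep is ordered with positive probability.

After the first sweep, the allowed rows are the $d$ least recently used ones. Suppose that the pattern has been followed so far and that $j$ rows of the current group remain to be used. These are the $j$ least recently used rows, so the pattern continues with probability $\min(j,d)/d$.

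Each large group is thus completed with probability $d!/d^d\ge e^{-d}$. Each diagonal step succeeds with probability at least $1/m$. An ordered sweep contributes at least $2^{-4}$ to the product in (4.2). Hence
$$\rho_s\ge\big(2^{-4}m^{-3}e^{-2m/3}\big)^{1/m}.$$
As $m\to\infty$, the right side tends to $e^{-2/3}>0.513$. Meanwhile $\beta\le\frac12(1+3/m)e^{1/50}$, and this bound tends to a number less than $0.511$. Thus $\rho_s\ge\beta$ for large $m$. □

**Remark 4.2.** Both $\rho_s$ and $\lambda_{\min}$ are continuous on the $m\times2$ matrices of rank two with normalized rows. So $\rho_s>1-\lambda_{\min}/m$ also holds for nearby matrices in which no two rows are parallel or orthogonal.

Theorems 3.2 and 4.1, together with (2.1), give the threshold.

**Corollary 4.3.** *For $m\ge2$, let $s_*(m)$ be the largest $s\le m-1$ such that $\rho_j(A)\le\rho_1(A)$ for all $1\le j\le s$ and all matrices $A$ of rank at least two with $m$ normalized rows. There are absolute constants $c,C>0$ such that*
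$$c\sqrt m\le s_*(m)\le C\sqrt m .$$
*The same holds if the benchmark $\rho_1(A)$ is replaced by $\rho_0(A)$ or by $1-\lambda_{\min}/m$.*

## 5. Exact Examples

This section gives two families for which the comparison can be made by hand.

**Example 5.1.** Let $A$ be the identity matrix of order $m$. Then $a_k$ is the expected number of rows not used in the first $k$ steps. An unused row is always allowed, so
$$\rho_s=1-\frac1{m-s},\qquad \frac{1-\rho_s}{1-\rho_1}=1+\frac{s-1}{m-s}.$$
For $s=o(\sqrt m)$, this agrees with the gain in (3.1) to leading order.

**Example 5.2.** Let $m\ge4$ and $A_i=(\cos(i\pi/m),\sin(i\pi/m))$. Then $\lambda_{\min}=m/2$, and (2.1) gives $\rho_0=1/2$ and $\rho_1=(m-2)/(2m-2)$. With memory $m-1$, the order $1,2,\dots,m$ is repeated forever with positive probability. By (4.2),
$$\rho_{m-1}\ge\cos^2(\pi/m)\ge\frac12>\rho_1 .$$
Hence every $s\ge3$ is slower than MRK on some system.

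For $m=4$ and $s\ge2$, the product in (4.2) survives only if the indices travel around the cycle $1,2,3,4$ in a fixed direction. Each step then contributes $1/2$. From the third step on, the direction is kept with probability $1/2$ for $s=2$. From the fourth step on, it is kept with probability one for $s=3$. This gives Table 1.

TABLE 1. Exact rates for four equiangular lines in the plane.

| $s$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\rho_s$ | $1/2$ | $1/3$ | $1/4$ | $1/2$ |

## 6. Concluding Remark

For normalized rows and uniform sampling, we showed that excluding the last two rows, or any number of recent rows between two and $c\sqrt m$, never worsens the asymptotic mean-square rate of MRK. Excluding $C\sqrt m$ or more rows can make the rate worse than that of RK.

We have not computed the best constants $c$ and $C$, and the results do not compare errors after a fixed number of steps. The loss in Theorem 4.1 is carried by rare index sequences, so the corresponding question for almost sure rates is left open.
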